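# BAYES ANALYSIS OF REGRESSION DISCONTINUITY DESIGNS WITH ROUGH NONCOMPLIER REGRESSION FUNCTIONS

Claude

*Autonomous unpublished manuscript*

We study posterior contraction in the regression discontinuity (RD) models of Chib, Greenberg, and Simoni [*Econometric Theory*, 2023, 39, 481–533], with student-*t* errors of known degrees of freedom, constant type probabilities, and no covariates. Their rate for the complier effect is set by the roughest of four regression functions. We show that, under a different prior, only the two complier functions matter. Suppose that these have smoothness $\delta$ at the threshold, that the never-taker and always-taker functions are Hölder continuous there with some exponent $\gamma>0$, and that the design is regular. Suppose also that, at the threshold, compliers differ in outcome location or scale from the noncompliers who share their treatment. Given bounds on the parameters and on $\delta/\gamma$, the posterior contracts at rate $n^{-\delta/(2\delta+1)}$ when $\delta$ is known, and at rate $(\log\log n/n)^{\delta/(2\delta+1)}$ when it is not. Matching lower bounds show that both rates are optimal. For each fixed truth, the bounds can be dispensed with at the cost of an arbitrarily slowly diverging factor. Without the separation between types, no procedure is uniformly faster than $n^{-\gamma/(2\gamma+1)}$. In the sharp design, the two optimal rates hold with no separation condition.

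## 1. INTRODUCTION

In a regression discontinuity (RD) design, a treatment effect is learned from observations near a threshold, at a rate that depends on the smoothness of the regression functions there; see Hahn, Todd, and Van der Klaauw (2001) and Calonico, Cattaneo, and Titiunik (2014). Bayesian large sample results are given by Branson et al. (2019) for the sharp design, and by Chib, Greenberg, and Simoni (2023), henceforth CGS, for the sharp and fuzzy designs.

The purpose of this article is to find the best contraction rates in the CGS models. In their fuzzy model, each subject is a complier, a never-taker, or an always-taker, as in Imbens and Rubin (1997). There are four regression functions, two of them for compliers, and the errors are student-*t*. Theorems 2.2 and 4.2 of CGS state the rate $(\log n/n)^{\delta/(2\delta+1)}$ for the average treatment effect (ATE) in the sharp design, and for the complier effect (CATE) in the fuzzy design. They require every function in the model to have smoothness $\delta$ over its whole domain, and the prior is tuned to $\delta$.

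The CATE involves only the complier functions. Yet if the noncomplier functions have smoothness $\gamma<\delta$, the CGS theorem applies only with $\gamma$ in place of $\delta$. The usual ratio of local polynomial estimates has the same limitation, because the mean of the outcome inherits the roughness of every type.

Our main result, Theorem 3.1, removes this limitation, however small $\gamma>0$ may be. It assumes bounded parameters, a regular design, a known upper bound on $\delta/\gamma$, and separation of the types at the threshold. Separation is implied by the condition that CGS impose in their identification result, Theorem 4.1. The rate is then $n^{-\delta/(2\delta+1)}$ for known $\delta$, and $(\log\log n/n)^{\delta/(2\delta+1)}$ for unknown $\delta$. With $\delta=3$ and $\gamma=1/2$, for instance, the exponent improves from $1/4$ to $3/7$. Both rates are faster than that of CGS even when all four functions are equally smooth, and also in the sharp design. Smoothness is needed only at the threshold. We prove that neither rate can be improved, and that separation cannot be dropped.

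The gain comes from the prior on the part of each function that the basis expansion misses. CGS set this remainder to zero. We treat its values in a small bin as draws from an unknown distribution with a few atoms. The likelihood then has to match a few moments of a rough function, instead of tracking the function itself.

Several ingredients are borrowed. Treating incidental parameters as random draws goes back to Kiefer and Wolfowitz (1956). Removing the effect of a nuisance function to high order is the aim of Mackey, Syrgkanis, and Zadik (2018) and Bonhomme, Jochmans, and Weidner (2024). Our comparison of mixtures through moments and interpolation follows Wu and Yang (2020), and the compactness argument behind it follows Chen (1995) and Heinrich and Kahn (2018). Mixtures of nonparametric regressions are studied by, among others, Butucea, Ngueyep Tzoumpe, and Vandekerkhove (2017). We know of no earlier fuzzy RD result in which the rate is free of the smoothness of the noncompliers.

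As for adaptation, the closest Bayesian work is Hoffmann, Rousseau, and Schmidt-Hieber (2015) and Ročková and Rousseau (2024). They obtain $(\log n/n)^{\delta/(2\delta+1)}$ in Gaussian models, under the more demanding criterion of accuracy at all points at once. At a single point, the logarithm is unavoidable for mean squared error (Lepski, 1990), but error in probability behaves differently (Cai and Low, 2005). An iterated logarithm is the known price of adaptation in testing (Spokoiny, 1996), including one-sided testing in the sharp RD design (Armstrong, 2015).

Section 2 builds the prior in the sharp design, and Section 3 treats the fuzzy design. Section 4 gives the lower bounds, and Section 5 concludes. Appendix A collects facts about moments, and Appendix B contains the proofs, none of which relies on the theorems of CGS.

## 2. SHARP RDD

We observe independent pairs $(x_i,y_i)$, $i\le n$, of treatment and outcome, and condition on the forcing variables $z_i$. The threshold is normalized to zero, and the $z_i$ are distinct, with $0<|z_i|\le1$. The *side* of observation $i$ is $l_i\triangleq I[z_i\ge0]$. In the sharp design, $x_i=l_i$.

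Let $f_\sigma$ be the centered student-*t* density with scale $\sigma$ and known degrees of freedom $\nu>2$. Stars denote true values. Fix constants $\kappa,r\in(0,1]$, $L>0$, $B\ge4$, and an integer $D\ge0$.

**Assumption 1** (Design). Every interval $I\subset[-r,r]$ of length $|I|\ge(\log n)^{3/2}/n$ contains between $\kappa n|I|$ and $n|I|/\kappa$ of the $z_i$.

**Assumption 2** (Distributions). If $|z_i|\le r$ and $l_i=l$, then $y_i$ has density $f_{\sigma_l^*}(y-g_l^*(z_i))$, where $\sigma_l^*\in[1/B,B]$.

**Assumption 3** (Smoothness). For $l=0,1$, there is a polynomial $P_l^*$ of degree at most $D$, with coefficients in $[-B,B]$, such that
$$|g_l^*(z)-P_l^*(z)|\le L|z|^\delta$$
at $z=0$ and for all $z$ on side $l$ with $|z|\le r$.

Assumption 1 holds with probability tending to one if the $z_i$ are i.i.d. with a density bounded away from zero and infinity on $[-r,r]$. To see this, apply Chernoff's inequality to a grid of cells of length about $(\log n)^{3/2}/(4n)$. Assumption 3 follows from Taylor's theorem when $g_l^*$ has Hölder smoothness $\delta\le D+1$ up to the threshold, with $B$ and $L$ large enough. Outcomes with $|z_i|>r$ may have any distribution.

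The parameter of interest is $\mathrm{ATE}\triangleq g_1(0)-g_0(0)$. We write $\mathcal F(\delta)$ for the class of distributions that satisfy Assumptions 2 and 3.

### 2.1. Soft Windowing and Basis Expansions

Like CGS, we use all the data and let the marginal likelihood decide how far from the threshold they are informative. Put $h_j\triangleq2^{-j}$, and let $J$ be the largest integer with $nh_J\ge(\log n)^2$. For $0\le j<J$, *ring* $j$ is the set $\{h_{j+1}<|z|\le h_j\}$. Ring $J$ is $\{0<|z|\le h_J\}$. Each ring is cut, according to the value of $|z|$, into $2D+1$ *bins* of equal width. A bin thus has one half on each side of the threshold.

A vector $\beta=(\beta_{lk})\in\mathcal B\triangleq[-B,B]^{2D+2}$ defines two polynomials $P_l(z)=\sum_{k=0}^D\beta_{lk}z^k$. For a bin $b$, let $\theta_b(\beta)\in\mathbb R^2$ have as its $l$th entry the average of $P_l(z_i)$ over the observations on side $l$ of $b$, or zero if there are none.

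### 2.2. Prior Distribution

*Prior of the polynomials.* A set of knots $\mathcal J\subset\{0,\dots,J\}$, always containing 0, lists the rings at which new coefficients are drawn. Let $\beta^{(j)}$ be the coefficients in force in ring $j$, so that $\beta^{(j)}=\beta^{(j-1)}$ when $j\notin\mathcal J$. The prior is proportional to
$$\prod_{j\in\mathcal J}\omega\,\mu_j(d\beta^{(j)}),\qquad \mu_j(d\beta)\triangleq\prod_{k=0}^D\max\{1,nh_j^{2k+1}\}\,I[\beta\in\mathcal B]\,d\beta,\qquad\omega\triangleq e^{-A\xi_n}.\tag{2.1}$$
Here $A$ is a constant, and $\xi_n$ is any sequence with $\log\log n\le\xi_n\le\log n$. Equivalently, ring $j\ge1$ is a knot with odds $\omega\mu_j(\mathcal B)$, independently across rings, and new coefficients are uniform on $\mathcal B$.

This is a product partition prior (Barry and Hartigan, 1992). The factor in $\mu_j$ offsets the penalty that the marginal likelihood places on diffuse coefficients, a device discussed by Dellaportas, Forster, and Ntzoufras (2012).

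*Prior of the remainders and scales.* Fix an integer $K\ge2$. Let $\mathcal M_w$ be the set of moment vectors $m=(m_2,\dots,m_{2K-1})$ of mean-zero distributions on $[-w,w]$. Each $m\in\mathcal M_w$ belongs to exactly one such distribution $U_m$ with at most $K$ atoms; see Appendix A.

In each bin $b$ of ring $j$, independently, draw $m_0,m_1$ uniformly from $\mathcal M_{w_j}$, where $w_j\triangleq1/(j+1)$. Draw the scales $\sigma_0,\sigma_1$ uniformly from $[1/B,B]$. For the observations on side $l$ of the bin, set
$$g_l(z_i)=\theta_b(\beta^{(j)})_l+e_i,\qquad e_i\overset{iid}{\sim}U_{m_l}.\tag{2.2}$$
Finally, set $g_l(0)=\beta^{(J)}_{l0}$ and interpolate linearly. Hence $\mathrm{ATE}=\beta_{10}^{(J)}-\beta_{00}^{(J)}$.

We call this the *adaptive prior*. It does not involve $\delta$. When $\delta$ is known, we also consider the *fixed-window prior*. It is the same except that $J$ is defined by $h_J\le n^{-1/(2\delta+1)}<2h_J$, and ring $J$ is always a knot.

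### 2.3. Posterior Distribution

Collect the scales and moments of a bin in $\zeta$. In ring $j$, the prior $\pi_j$ of $\zeta$ is uniform on a compact convex set $\mathcal Z_{w_j}$. Write $\eta=(\theta,\zeta)$, where $\theta=(\theta_0,\theta_1)$ holds the two levels in (2.2). Integrating out $e_i$ gives an observation on side $l$ the density
$$p_{\eta,l}(x,y)=I[x=l]\int f_{\sigma_l}(y-\theta_l-e)\,U_{m_l}(de).$$
The marginal likelihood of a bin $b$ in ring $j$ is
$$\Lambda_b(\theta)\triangleq\int\prod_{i:\,z_i\in b}p_{(\theta,\zeta),l_i}(x_i,y_i)\,\pi_j(d\zeta).\tag{2.3}$$
Given the data $\mathcal D_n$, the posterior $\Pi(\cdot\mid\mathcal D_n)$ of the knots and coefficients is therefore proportional to
$$\prod_{j\in\mathcal J}\omega\,\mu_j(d\beta^{(j)})\ \prod_{j=0}^J\ \prod_{b\subset\text{ring }j}\Lambda_b\big(\theta_b(\beta^{(j)})\big).\tag{2.4}$$

### 2.4. Large Sample Analysis

Let $\mathbf E_*$ denote expectation under the true distribution.

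**THEOREM 2.1.** *Suppose that Assumption 1 holds.*

*(i) There is a constant $A_0$, depending only on $(\nu,\kappa,B,D,K)$, with the following property. For every $A\ge A_0$ and $\underline\delta>0$, there are $M$, $C$, and $n_0$ such that, under the adaptive prior, for all $n\ge n_0$ and all $\delta\in[\underline\delta,2K]$,*
$$\sup_{\mathcal F(\delta)}\mathbf E_*\Pi\Big(|\mathrm{ATE}-\mathrm{ATE}^*|>M(\xi_n/n)^{\delta/(2\delta+1)}\,\Big|\,\mathcal D_n\Big)\le Ce^{-\xi_n}.$$

*(ii) If $0<\delta\le2K$, then, under the fixed-window prior, for every $M_n\to\infty$,*
$$\sup_{\mathcal F(\delta)}\mathbf E_*\Pi\Big(|\mathrm{ATE}-\mathrm{ATE}^*|>M_nn^{-\delta/(2\delta+1)}\,\Big|\,\mathcal D_n\Big)\to0.$$

The fastest rate in (i) is obtained with $\xi_n=\log\log n$. The choice $\xi_n=\log n$ is also of interest. Since the ATE is bounded, Jensen's inequality then shows that the posterior mean has mean squared error $O((\log n/n)^{2\delta/(2\delta+1)})$, which is the adaptive rate of Lepski (1990).

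## 3. FUZZY RD DESIGN

### 3.1. Assumptions

Each subject has an unobserved type $s\in\{\mathsf c,\mathsf n,\mathsf a\}$, for complier, never-taker, and always-taker. On side $l$, the treatment of type $s$ is $x_{sl}$, where $x_{\mathsf cl}=l$, $x_{\mathsf nl}=0$, and $x_{\mathsf al}=1$. Its regression function and scale $(g_{sl},\sigma_{sl})$ are $(g_l,\sigma_l)$, $(g_{0n},\sigma_{0n})$, and $(g_{1a},\sigma_{1a})$, respectively. The following replaces Assumption 2.

**Assumption 4** (Types). If $|z_i|\le r$ and $l_i=l$, then $(x_i,y_i)$ has density
$$\sum_sq_s^*\,I[x=x_{sl}]\,f_{\sigma_{sl}^*}\big(y-g_{sl}^*(z_i)\big),\tag{3.1}$$
where $\sum_sq_s^*=1$, $q_s^*\ge1/B$, and $\sigma_{sl}^*\in[1/B,B]$.

**Assumption 5** (Noncompliers). For some $\gamma\in(0,1]$, each $g\in\{g_{0n}^*,g_{1a}^*\}$ satisfies $|g(0)|\le B$ and $|g(z)-g(0)|\le L|z|^\gamma$ for $|z|\le r$.

**Assumption 6** (Separation). For some $\Delta\in(0,1]$,
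$$|g_0^*(0)-g_{0n}^*(0)|+|\sigma_0^*-\sigma_{0n}^*|\ge\Delta,\qquad|g_1^*(0)-g_{1a}^*(0)|+|\sigma_1^*-\sigma_{1a}^*|\ge\Delta.$$

Assumption 4 is the CGS model. Assumption 5 allows the noncomplier functions to be nowhere differentiable, and to be discontinuous at every point other than the threshold. Assumption 6 is weaker than the condition $g_0^*(0)\ne g_{0n}^*(0)$, $g_1^*(0)\ne g_{1a}^*(0)$ in Theorem 4.1 of CGS, because a difference in scale suffices. CGS do not repeat that condition in their Theorem 4.2.

Let $\mathcal F(\delta,\gamma)$ be the class defined by Assumptions 3–6. The target is $\mathrm{CATE}\triangleq g_1(0)-g_0(0)$.

### 3.2. Prior

The complier functions have the prior of Section 2.2, and we write $\theta_{\mathsf cl}$ and $m_{\mathsf cl}$ for their levels and moments in a bin. On side $l$ of a bin, the function of type $s\in\{\mathsf n,\mathsf a\}$ equals a free level $\theta_{sl}$ plus i.i.d. remainders from $U_{m_{sl}}$.

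The vector $\zeta$ of a bin now consists of $(q_{\mathsf n},q_{\mathsf a})$, the four scales, the four noncomplier levels, and the six moment vectors. With $\bar B\triangleq(D+2)B$, the set $\mathcal Z_w$ is defined by
$$q_s\ge1/B,\qquad\sigma_{sl}\in[1/B,B],\qquad m_{sl}\in\mathcal M_w\qquad\text{for all }s,l,$$
$$|\theta_{sl}|\le\bar B,\qquad|\theta_{s0}-\theta_{s1}|\le w\qquad\text{for }s=\mathsf n,\mathsf a.$$
As before, $\zeta$ is uniform on $\mathcal Z_{w_j}$ in ring $j$, independently across bins. The last restriction expresses continuity of the noncomplier functions at the threshold.

The prior lets the scales and type probabilities vary across bins, although the true ones are constant. This prevents a poor fit far from the threshold from affecting inference near it.

### 3.3. Likelihood Function

Given the functions, the likelihood has the form (3.1). Integrating out the remainders gives
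$$p_{\eta,l}(x,y)=\sum_sq_s\,I[x=x_{sl}]\int f_{\sigma_{sl}}(y-\theta_{sl}-e)\,U_{m_{sl}}(de),\tag{3.2}$$
where $\eta=(\theta,\zeta)$ and $\theta=(\theta_{\mathsf c0},\theta_{\mathsf c1})$. With this density, (2.3) and (2.4) continue to hold, and $\mathrm{CATE}=\beta_{10}^{(J)}-\beta_{00}^{(J)}$.

### 3.4. Large Sample Analysis

**THEOREM 3.1.** *Suppose that Assumption 1 holds.*

*(i) There is a constant $A_0$, depending only on $(\nu,\kappa,B,D,K,\Delta)$, with the following property. For every $A\ge A_0$ and $\underline\delta>0$, there are $M$, $C$, and $n_0$ such that, under the adaptive prior, for all $n\ge n_0$ and all $(\delta,\gamma)$ with $\underline\delta\le\delta\le2K\gamma$,*
$$\sup_{\mathcal F(\delta,\gamma)}\mathbf E_*\Pi\Big(|\mathrm{CATE}-\mathrm{CATE}^*|>M(\xi_n/n)^{\delta/(2\delta+1)}\,\Big|\,\mathcal D_n\Big)\le Ce^{-\xi_n}.$$

*(ii) If $0<\delta\le2K\gamma$, then, under the fixed-window prior, for every $M_n\to\infty$,*
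$$\sup_{\mathcal F(\delta,\gamma)}\mathbf E_*\Pi\Big(|\mathrm{CATE}-\mathrm{CATE}^*|>M_nn^{-\delta/(2\delta+1)}\,\Big|\,\mathcal D_n\Big)\to0.$$

In both theorems, $M$, $C$, and $n_0$ are the same for all designs that satisfy Assumption 1. The exponent $\gamma$ determines how many atoms are needed, but it does not enter the rate. By letting the hyperparameters grow, we obtain one prior that serves for every $\delta$ and $\gamma$.

**COROLLARY 3.1.** *Fix a sequence $M_n\to\infty$. There is a sequence of adaptive priors, with $\xi_n=\log\log n$ and with $(A,B,D,K)$ depending only on $n$, $\nu$, and $(M_n)$, such that*
$$\mathbf E_*\Pi\Big(|\mathrm{CATE}-\mathrm{CATE}^*|>M_n(\log\log n/n)^{\delta/(2\delta+1)}\,\Big|\,\mathcal D_n\Big)\to0$$
*whenever Assumptions 1 and 3–6 hold, for all large $n$, with some fixed values of their constants. In particular, $\delta>0$ and $\gamma\in(0,1]$ are arbitrary. The same holds for the ATE under Assumptions 1–3.*

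*Main idea of the proof.* We do not pass through an $L_2$ contraction rate, because the norm of evaluation at the threshold grows with the dimension of a spline space. The argument is local, and it has three parts.

First, (3.2) ignores the position of $z_i$ within a half-bin. What matters is thus the empirical distribution of the true regression values there. At distance $h$ from the threshold, that distribution has width $O(h^\gamma)$ for a noncomplier. Matching $2K-1$ of its moments leaves an error $O(h^{2K\gamma})$ in the density, and this is at most of order $h^\delta$.

Second, separation makes $\eta$ estimable at the parametric rate. The true moments may lie on the boundary of a very thin set $\mathcal M_w$, so we do not use a Laplace approximation. Convexity of $\mathcal M_w$ nevertheless yields quadratic upper and lower bounds on $\log\Lambda_b$.

Third, there are only $O(\log n)$ rings. A penalty of order $\log\log n$ per knot is then enough to exclude spurious knots near the threshold.

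## 4. LOWER BOUNDS

Let $\widehat\Pi$ be any data-dependent probability distribution on $\mathbb R$. It may be a posterior or a point mass at an estimator. For a class $\mathcal F$, define
$$R_n(\mathcal F,\epsilon)\triangleq\sup_{\mathcal F}\mathbf E_*\widehat\Pi\big(\{t:|t-\mathrm{CATE}^*|>\epsilon\}\big).$$
Let $\mathcal F_0(\delta,\gamma)$ be the class defined by Assumptions 3–5, without separation.

**THEOREM 4.1.** *Suppose that Assumption 1 holds. Fix $\delta>0$, $0<\delta_1<\delta_2$, and $\gamma\in(0,1]$. There is $c>0$ such that, for all large $n$ and every $\widehat\Pi$,*

*(i) $R_n\big(\mathcal F(\delta,\gamma),\,cn^{-\delta/(2\delta+1)}\big)\ge1/4$;*

*(ii) $\sup_{\delta'\in[\delta_1,\delta_2]}R_n\big(\mathcal F(\delta',\gamma),\,c(\log\log n/n)^{\delta'/(2\delta'+1)}\big)\ge1/2$;*

*(iii) $R_n\big(\mathcal F_0(\delta,\gamma),\,cn^{-\gamma/(2\gamma+1)}\big)\ge1/4$.*

*Parts (i) and (ii) also hold for the ATE in the sharp design.*

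Parts (i) and (ii) match the upper bounds. Their proofs are standard, and the alternatives in (ii), one for each scale, are like those of Armstrong (2015). Part (iii) shows that without separation the roughness of the noncompliers limits every procedure, however smooth the complier functions are.

## 5. CONCLUSIONS

In the CGS model with separated types, the complier effect can be learned at the rate of the sharp design, even when the noncomplier functions are only Hölder continuous at the threshold. A posterior attains this rate. It also adapts to unknown smoothness at the smallest possible cost, an iterated logarithm.

The results concern the prior constructed here, and not the Ornstein–Uhlenbeck prior of CGS. The gain over the local polynomial ratio uses the parametric error law and the constant type probabilities, which that ratio does not need. Our constants are not explicit, and we have not studied covariates, coverage of credible intervals, or finite sample performance.

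## A. APPENDIX: MOMENT SPACES

The set $\mathcal M_w$ is compact and convex. It has nonempty interior, as one sees by perturbing the uniform density on $[-w,w]$ by polynomials. The uniform distribution on a moment space is studied by Chang, Kemperman, and Studden (1993).

For any distribution on a compact interval, Gauss quadrature gives a distribution on that interval with at most $K$ atoms and the same moments up to order $2K-1$ (Gautschi, 2004). It is unique, because two such distributions differ by a signed measure on at most $2K$ points, and a Vandermonde matrix is invertible. This defines $U_m$.

Let $w\le1$ and $m,m'\in\mathcal M_w$. For every smooth $\phi$,
$$\Big|\int\phi\,d(U_m-U_{m'})-\sum_{k=2}^{2K-1}\frac{\phi^{(k)}(0)}{k!}(m_k-m_k')\Big|\le C_K\,w\,|m-m'|\max_{k\le2K}\sup_{[-w,w]}|\phi^{(k)}|.\tag{A.1}$$
To prove this, list the atoms of both distributions as $e_1,\dots,e_{2K}$, with repetitions if needed. The Hermite interpolant of $\phi$ at these points is
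$$\sum_{k=0}^{2K-1}\phi[e_1,\dots,e_{k+1}]\prod_{i\le k}(e-e_i)=\sum_{k=0}^{2K-1}a_ke^k.$$
The $k$th divided difference equals $\phi^{(k)}/k!$ at some point of $[-w,w]$, and $|e_i|\le w$. Hence $|a_k-\phi^{(k)}(0)/k!|$ is at most $C_Kw$ times the maximum in (A.1). The interpolant agrees with $\phi$ at every atom, so the integral equals $\sum_{k\ge2}a_k(m_k-m_k')$. This gives (A.1).

## B. PROOFS

### B.1. Notation

We treat the two designs together. In the sharp design, the only type is $\mathsf c$, we take $\gamma=\Delta=1$, and conditions on noncompliers are void.

In Sections B.2 and B.4, $c$ and $C$ are positive constants that depend only on $(\nu,\kappa,B,D,K,\Delta)$ and may change from line to line. The meaning of "large $n$" may also depend on $(A,L,r,\underline\delta)$.

Let $\mathcal E_w\triangleq[-\bar B,\bar B]^2\times\mathcal Z_w$, with the Euclidean norm. Call $\eta\in\mathcal E_w$ *separated* if
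$$|\theta_{\mathsf c0}-\theta_{\mathsf n0}|+|\sigma_0-\sigma_{0n}|\ge\Delta/2,\qquad|\theta_{\mathsf c1}-\theta_{\mathsf a1}|+|\sigma_1-\sigma_{1a}|\ge\Delta/2.$$

Put $F(y)\triangleq(1+y^2)^{-(\nu+1)/2}$. For $|\vartheta|\le\bar B+1$ and $\sigma\in[1/B,B]$, each derivative of $\log f_\sigma(y-\vartheta)$ in $(\vartheta,\sigma)$ is bounded uniformly in $y$. Therefore,
$$cF(y)\le f_\sigma(y-\vartheta)\le CF(y),\qquad|\partial_\vartheta^k\partial_\sigma^if_\sigma(y-\vartheta)|\le CF(y)\quad(k\le2K+1,\ i\le1).\tag{B.1}$$
It follows that $cF\le p_{\eta,l}\le CF$ at each value of $x$ that can occur on side $l$. Integrals over $(x,y)$ are restricted to those values.

Let $\beta^*$ hold the coefficients of $(P_0^*,P_1^*)$, and define
$$u_j(\beta)\triangleq\sqrt{nh_j}\,\max_{l,k}h_j^k|\beta_{lk}-\beta_{lk}^*|.$$
From this definition and (2.1), for $i\ge0$ and $t\ge1$,
$$u_{j+i}\le2^{-i/2}u_j,\qquad\mu_j(u_j\le1)\ge1,\qquad\mu_j(u_j\le t)\le(2Bt)^{2D+2}.\tag{B.2}$$

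### B.2. Proofs for Sections 2 and 3

#### B.2.1. Proof of Theorems 2.1 and 3.1

**Step 1: Approximation within a bin.** Put $o_j\triangleq2(DB+L)h_j^{\delta/(2K)}$. Since $\delta/(2K)\le\min\{\delta,\gamma,1\}$, Assumptions 3 and 5 give
$$|g_{sl}^*(z)-g_{sl}^*(0)|\le o_j/2\quad\text{for }z\text{ on side }l\text{ with }|z|\le h_j\le r.$$
Because $\delta\ge\underline\delta$, there is a fixed $j_1$ such that, for $j\ge j_1$, we have $h_j\le r$, $o_j\le\min\{w_j,\Delta/2\}$, and $w_j\le w_0$. Here $w_0$ is the constant of Lemma B.2.

Consider a bin $b$ in such a ring. Let $\bar g_{sl}$ be the average of $g_{sl}^*(z_i)$ over side $l$ of $b$. Let $\widehat U_{sl}$ be the empirical distribution of the values $g_{sl}^*(z_i)-\bar g_{sl}$, which lie in $[-o_j,o_j]$. The average $\bar p_l$ of the true densities on side $l$ of $b$ is then (3.2) with $q^*$, $\sigma^*$, $\bar g_{sl}$, and $\widehat U_{sl}$.

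Define $\eta^\circ$ by taking $q^*$, $\sigma^*$, the moments of $\widehat U_{sl}$, the noncomplier levels $\bar g_{sl}$, and the complier levels $\theta^\circ=\theta_b(\beta^*)$. This point lies in $\mathcal E_{w_j}$ and is separated.

The distributions $\widehat U_{sl}$ and $U_{m_{sl}^\circ}$ are both supported in $[-o_j,o_j]$, and their first $2K-1$ moments agree. Also, $|\bar g_{\mathsf cl}-\theta^\circ_{\mathsf cl}|\le Lh_j^\delta$. Taylor's theorem and (B.1) give
$$|\bar p_l-p_{\eta^\circ,l}|\le C(o_j^{2K}+Lh_j^\delta)F\le L_1h_j^\delta F,\tag{B.3}$$
where $L_1\ge1$ depends only on $L$ and the constants listed in Section B.1.

**Step 2: The likelihood of a ring.** For large $n$, Assumption 1 implies that each half of each bin in ring $j\ge j_1$ contains between $cnh_j$ and $Cnh_j$ observations. If $N_b$ is the number of observations in $b$, then
$$c\,u_j(\beta)^2\le\sum_{b\subset\text{ring }j}N_b\,|\theta_b(\beta)-\theta_b(\beta^*)|^2\le C\,u_j(\beta)^2.\tag{B.4}$$
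The upper bound is immediate. For the lower bound, note that the average of $P_l-P_l^*$ over a half-bin equals its value at some point of that half-bin. The points from the $D+1$ odd-numbered bins are at least $h_j/(4D+2)$ apart. Lagrange interpolation at these points bounds the coefficients of $t\mapsto(P_l-P_l^*)(h_jt)$, which gives the claim.

Define
$$\ell_j(\beta)\triangleq\sum_{b\subset\text{ring }j}\log\frac{\Lambda_b(\theta_b(\beta))}{\Lambda_b(\theta_b(\beta^*))}.$$
Apply Lemma B.3 to each bin, using (B.3) and (B.4). For $\lambda\ge1$, with probability at least $1-Ce^{-\lambda^2}$, and for all $\beta\in\mathcal B$,
$$-Cu_j^2-C\rho_ju_j\le\ell_j\le-cu_j^2+C\rho_ju_j,\qquad\rho_j\triangleq\lambda+L_1\sqrt{nh_j}\,h_j^\delta.\tag{B.5}$$

**Step 3: Part (ii).** Under the fixed-window prior, ring $J$ is a knot, so the posterior of $\beta^{(J)}$ is proportional to $e^{\ell_J}d\mu_J$. Moreover, $\rho_J\le\lambda+L_1$. By (B.2) and (B.5), with probability at least $1-Ce^{-\lambda^2}$,
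$$\Pi(u_J>t\mid\mathcal D_n)\le\exp\{C(\lambda+L_1)^2-ct^2\}\quad\text{for all }t>0.$$
Also,
$$|\mathrm{CATE}-\mathrm{CATE}^*|\le2u_J/\sqrt{nh_J}\le3u_J\,n^{-\delta/(2\delta+1)}.$$
Taking $t=M_n/3$ and $\lambda=\sqrt{M_n}$ proves part (ii).

**Step 4: Blocks of rings.** We turn to the adaptive prior, and write $\xi=\xi_n$. Let $j_n$ be the smallest $j$ with $L_1^2nh_j^{2\delta+1}\le\xi$. Uniformly in $\delta\in[\underline\delta,2K]$, both $j_n$ and $J-j_n$ tend to infinity. By minimality of $j_n$,
$$\xi/(nh_{j_n})\le2L_1^2(\xi/n)^{2\delta/(2\delta+1)}.\tag{B.6}$$

Take $\lambda^2=2\xi$. Since $J+1\le C\log n\le Ce^\xi$, the event that (B.5) holds for all $j_n\le j\le J$ has probability at least $1-Ce^{-\xi}$. We work on this event, and note that $\rho_j\le3\sqrt\xi$ for these $j$.

Put $S_{j,k}\triangleq\sum_{i=j}^k\ell_i$. By (B.2), $\sum_{i\ge j}u_i\le4u_j$ and $\sum_{i\ge j}u_i^2\le2u_j^2$. Summing (B.5), and using the arithmetic–geometric mean inequality on the term $\sqrt\xi\,u_j$, we find constants $c_0,C_0$ of the kind described in Section B.1 such that
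$$-C_0(u_j^2+\xi)\le S_{j,k}\le-c_0u_j^2+C_0\xi,\qquad\int e^{-c_0u_j^2/2}d\mu_j\le e^{C_0\xi},\tag{B.7}$$
for all $j_n\le j\le k\le J$. Set $A_0\triangleq6C_0+3$, and let $A\ge A_0$.

Define, by backward recursion in $j$,
$$G_j(\beta)\triangleq e^{S_{j,J}(\beta)}+\sum_{k=j+1}^Je^{S_{j,k-1}(\beta)}\,T_k,\qquad T_j\triangleq\omega\int G_j\,d\mu_j.\tag{B.8}$$
Up to a common normalization in (2.4), $G_j(\beta)$ is the total weight of rings $j,\dots,J$ given $\beta^{(j)}=\beta$. The first term corresponds to no further knot, and term $k$ corresponds to a next knot at $k$. Similarly, $T_j$ is the total weight of these rings when $j$ is a knot.

We claim that, for $j\ge j_n$ and large $n$,
$$G_j\le2e^{-c_0u_j^2+C_0\xi},\qquad\omega e^{-2C_0\xi}\le T_j\le2\omega e^{2C_0\xi}.\tag{B.9}$$
Suppose that the upper bound on $T_k$ holds for all $k>j$. Since $J+1\le e^{2\xi}$, we have $\sum_{k>j}T_k\le2e^{-(A-2C_0-2)\xi}\le1$. Then (B.7) and (B.8) give both upper bounds at $j$. The lower bound follows by integrating the first term of $G_j$ over $\{u_j\le1\}$. This proves (B.9), and shows that
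$$\bar T\triangleq\sum_{k\ge j_n}T_k\le2e^{-(A-2C_0-2)\xi}.$$

**Step 5: Accuracy in a given ring.** Fix $j\ge j_n$, and condition on the knots and coefficients of all rings before $j$. Write $\beta'=\beta^{(j-1)}$. The conditional posterior of $\beta^{(j)}$ is proportional to a point mass of weight $G_j(\beta')$ at $\beta'$, plus the measure $\omega G_j\,d\mu_j$. Its normalizing constant is at least $T_j$.

Let $M_1\triangleq2(A+4C_0+1)/c_0$. By (B.7) and (B.9), the conditional probability that $u_j(\beta^{(j)})^2>M_1\xi$ is at most
$$\frac{2e^{(C_0-c_0M_1)\xi}+2\omega e^{(2C_0-c_0M_1/2)\xi}}{\omega e^{-2C_0\xi}}\le4e^{-\xi}.$$
The bound does not depend on the conditioning, or on the data in the earlier rings. Hence
$$\Pi\big(u_j(\beta^{(j)})^2>M_1\xi\mid\mathcal D_n\big)\le4e^{-\xi}.\tag{B.10}$$

**Step 6: No late knots.** Choose a fixed integer $i_0\ge1$ with $2^{-i_0}M_1\le1$, and put $j'=j_n+i_0$. For large $n$, $j'\le J$. We bound the posterior probability of a knot after $j'$ in two cases.

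First, suppose that there is a knot in $(j_n,j']$, and let $k$ be the first. Condition on the rings before $k$ and on $k$ being a knot. By (B.7)–(B.9), the probability of a further knot is at most
$$\omega e^{2C_0\xi}\,\bar T/T_k\le e^{4C_0\xi}\,\bar T\le2e^{-\xi}.$$

Second, suppose that there is no knot in $(j_n,j']$ and that $u_{j_n}(\beta^{(j_n)})^2\le M_1\xi$. Then $\beta^{(j')}=\beta^{(j_n)}$, and (B.2) gives $u_{j'}(\beta^{(j')})^2\le\xi$. Thus $G_{j'}(\beta^{(j')})\ge e^{-2C_0\xi}$. Conditionally on the rings up to $j'$, the probability of a later knot is at most
$$e^{C_0\xi}\,\bar T/G_{j'}(\beta^{(j')})\le e^{3C_0\xi}\,\bar T\le2e^{-\xi}.$$

Combine these bounds with (B.10) at $j_n$ and at $j'$. With posterior probability at least $1-12e^{-\xi}$, we have $\beta^{(J)}=\beta^{(j')}$ and $u_{j'}(\beta^{(j')})^2\le M_1\xi$. In that case, (B.6) yields
$$|\mathrm{CATE}-\mathrm{CATE}^*|\le2\sqrt{M_1\xi/(nh_{j'})}\le M(\xi/n)^{\delta/(2\delta+1)},\qquad M\triangleq2L_1\sqrt{2^{i_0+1}M_1}.$$
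Adding the probability of the event excluded in Step 4 proves part (i). ∎

#### B.2.2. Proof of Corollary 3.1

For each integer $k\ge4$, apply Theorem 3.1(i) with
$$B=D=L=k,\qquad K=k^2,\qquad\kappa=r=\Delta=\underline\delta=1/k,\qquad A=A_0.$$
Denote the resulting constants by $M^{(k)}$, $C^{(k)}$, and $n^{(k)}$. Choose $k=k(n)\to\infty$ so slowly that, eventually, $n\ge n^{(k)}$, $M^{(k)}\le M_n$, and $C^{(k)}\le\sqrt{\log n}$. At sample size $n$, use the $k(n)$th prior.

A fixed truth and design sequence satisfy the assumptions with the $k$th constants for all large $k$, including $1/k\le\delta\le2k^2\gamma$. The expected posterior probability in the corollary is therefore eventually at most $(\log n)^{-1/2}$. The sharp case follows in the same way from Theorem 2.1. ∎

### B.3. Proofs for Section 4

We use two standard bounds, which also apply to randomized tests (see Tsybakov, 2009, Chapter 2). If two laws have Kullback–Leibler (KL) divergence at most $1/2$, every test between them has average error probability at least $1/4$. If each of $H$ laws has divergence at most $\Gamma$ from one fixed law, Fano's inequality bounds the average error probability below by $1-(\Gamma+\log2)/\log H$. A draw from $\widehat\Pi$ defines such a test.

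Throughout, all scales equal one and all type probabilities equal $1/3$. Since $(\log f_1)''$ is bounded, shifting $f_1$ by $a$ gives KL divergence at most $Ca^2$. By convexity, changing the regression values of an observation by at most $a$ also gives divergence at most $Ca^2$. Fix a smooth $\varphi:[0,\infty)\to[0,1]$ that equals 1 on $[0,1/2]$ and 0 on $[1,\infty)$. Let $\varepsilon>0$ be a small constant.

*(i)* The baseline has $g_0=g_1=0$ and $g_{0n}=g_{1a}=B$. The alternative has $g_1(z)=a\varphi(z/h)$, with $a=\varepsilon h^\delta$. Since $|g_1(z)-a|\le\varepsilon2^\delta z^\delta$, it belongs to $\mathcal F(\delta,\gamma)$ for small $\varepsilon$, and its CATE is $a$. By Assumption 1, its divergence from the baseline is at most $C\varepsilon^2nh^{2\delta+1}$. Take $h=n^{-1/(2\delta+1)}$, and apply the two-point bound with radius $a/3$.

*(ii)* Use the same alternatives, with $h=(\log\log n/n)^{1/(2\delta'+1)}$ and $a=\varepsilon h^{\delta'}$. As $\delta'$ ranges over $[\delta_1,\delta_2]$, we can select $H\ge c\log n$ of them whose values of $a$ decrease successively by a factor of 4. The intervals $[2a/3,4a/3]$ are then disjoint. Each alternative has divergence at most $C\varepsilon^2\log\log n$ from the baseline. For small $\varepsilon$ and large $n$, Fano's bound exceeds $1/2$. Neither this argument nor the preceding one uses the noncompliers, so both apply to the sharp design.

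*(iii)* Let $h=n^{-1/(2\gamma+1)}$ and $a=\varepsilon h^\gamma$. Take $g_1=0$ and $g_{1a}=B$, and consider the two truths
$$g_0(z)=\pm a,\qquad g_{0n}(z)=\mp a\,\{1-\varphi(|z|/h)\}\,I[z<0].$$
Since $|g_{0n}(z)|\le\varepsilon2^\gamma|z|^\gamma$, both lie in $\mathcal F_0(\delta,\gamma)$ for small $\varepsilon$. Their CATEs differ by $2a$.

For $z>0$, the two laws agree. For $z\le-h$, they also agree, because compliers and never-takers merely exchange their means. The remaining observations contribute a divergence of at most $Cnha^2=C\varepsilon^2$. The two-point bound completes the proof. ∎

### B.4. Technical Lemmas

**LEMMA B.1** (Linear independence). *Let $(\vartheta_1,\sigma_1)\ne(\vartheta_2,\sigma_2)$. The functions of $y$ given by $\partial_\vartheta^kf_\sigma(y-\vartheta)$, $0\le k\le2K-1$, and $\partial_\sigma f_\sigma(y-\vartheta)$, evaluated at these two parameter points, are linearly independent over $\mathbb R$.*

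*Proof.* Write $f=f_\sigma(y-\vartheta)=c_\nu\sigma^\nu Q^{-\alpha}$, where $Q=(y-\vartheta)^2+\nu\sigma^2$ and $\alpha=(\nu+1)/2$. The zero of $Q$ in the upper half plane is $y_*=\vartheta+\mathrm i\sqrt\nu\,\sigma$. The two parameter points give different zeros.

Continue a vanishing linear combination analytically along a path in the upper half plane that approaches the first zero and avoids the second. The terms from the second point remain bounded. Hence so does the sum of the terms from the first point, which we write as $\sum_ka_k\partial_\vartheta^kf+a_\sigma\partial_\sigma f$.

Near $y_*$, the function $\partial_\vartheta^kf$ has exact order $|y-y_*|^{-\alpha-k}$, and $\partial_\sigma f$ has order $|y-y_*|^{-\alpha-1}$. Starting from the largest $k$, we conclude that $a_k=0$ for all $k\ge2$. What remains is
$$f\cdot\Big\{a_0+\frac{\nu a_\sigma}{\sigma}+2\alpha\,\frac{a_1(y-\vartheta)-a_\sigma\nu\sigma}{Q}\Big\}.$$
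Boundedness forces $\mathrm i\,a_1\sqrt\nu\,\sigma-a_\sigma\nu\sigma=0$. The coefficients are real, so $a_1=a_\sigma=0$, and then $a_0=0$. The same argument applies to the second point. ∎

**LEMMA B.2** (Comparison of distances). *For $w\le1$ and $\eta,\eta'\in\mathcal E_w$,*
$$|p_{\eta,l}-p_{\eta',l}|+|\nabla_\theta p_{\eta,l}-\nabla_\theta p_{\eta',l}|\le C|\eta-\eta'|F.\tag{B.11}$$
*There is also a constant $w_0>0$ such that, if $w\le w_0$ and $\eta'$ is separated, then*
$$\sum_l\|p_{\eta,l}-p_{\eta',l}\|_1\ge c|\eta-\eta'|.\tag{B.12}$$

*Proof.* For (B.11), change one group of coordinates at a time. Use (A.1) for the moments and the mean value theorem for the other coordinates, together with (B.1).

Suppose that (B.12) fails. Then there are $w^{(i)}\to0$ and distinct $\eta_i,\eta_i'\in\mathcal E_{w^{(i)}}$, with $\eta_i'$ separated, such that
$$\sum_l\|p_{\eta_i,l}-p_{\eta_i',l}\|_1\big/|\eta_i-\eta_i'|\to0.\tag{B.13}$$
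Along a subsequence, $\eta_i\to\eta$, $\eta_i'\to\eta'$, and $(\eta_i-\eta_i')/|\eta_i-\eta_i'|\to\dot\eta$, with $|\dot\eta|=1$. At both limit points, all moments vanish and $\theta_{s0}=\theta_{s1}$ for $s=\mathsf n,\mathsf a$. By (B.11) and (B.13), $p_{\eta,l}=p_{\eta',l}$ for $l=0,1$.

The cell $(l,x)=(1,0)$ contains only never-takers, so it determines their probability, level, and scale. The cell $(0,1)$ does the same for always-takers. Subtracting these components from the other two cells determines the complier parameters. Hence $\eta=\eta'$.

Let $\psi_{sl}$ denote $f_\sigma(y-\vartheta)$ at the limiting level and scale of type $s$ on side $l$. By (A.1) and the mean value theorem, $(p_{\eta_i,l}-p_{\eta_i',l})/|\eta_i-\eta_i'|$ converges pointwise to
$$\sum_{s:\,x_{sl}=x}\Big[\dot q_s\psi_{sl}+q_s\Big(\dot\theta_{sl}\,\partial_\vartheta\psi_{sl}+\dot\sigma_{sl}\,\partial_\sigma\psi_{sl}+\sum_{k=2}^{2K-1}\frac{\dot m_{sl,k}}{k!}\,\partial_\vartheta^k\psi_{sl}\Big)\Big],$$
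where $\dot q_{\mathsf c}=-\dot q_{\mathsf n}-\dot q_{\mathsf a}$. By (B.13) and Fatou's lemma, this function vanishes.

Each cell contains at most two types, and their level–scale pairs differ because $\eta'$ is separated. Since $q_s\ge1/B$, Lemma B.1 gives $\dot\eta=0$. This is a contradiction. ∎

**LEMMA B.3** (Marginal likelihood of a bin). *Consider $N$ independent observations, of which $N_l\ge cN$ are on side $l$, for $l=0,1$. Let $w\le w_0$, and let $\eta^\circ=(\theta^\circ,\zeta^\circ)\in\mathcal E_w$ be separated. Suppose that the average true density $\bar p_l$ on side $l$ satisfies $|\bar p_l-p_{\eta^\circ,l}|\le\varepsilon F$. Define $\Lambda$ by (2.3), with the uniform prior $\pi$ on $\mathcal Z_w$.*

*For $\lambda\ge1$, put $\rho=\lambda+\sqrt N\varepsilon$. With probability at least $1-Ce^{-\lambda^2}$, for all $\theta\in[-\bar B,\bar B]^2$ and with $u=\sqrt N|\theta-\theta^\circ|$,*
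$$-Cu^2-C\rho u\le\log\frac{\Lambda(\theta)}{\Lambda(\theta^\circ)}\le-cu^2+C\rho u.$$
*The constants do not depend on $w$.*

*Proof.* Let
$$\mathcal L(\eta)=\sum_i\log\frac{p_{\eta,l_i}}{p_{\eta^\circ,l_i}}(x_i,y_i),\qquad t=\sqrt N|\eta-\eta^\circ|.$$
By (B.1) and (B.11), both $\log p_{\eta,l}$ and $\nabla_\theta\log p_{\eta,l}$ are Lipschitz in $\eta$, uniformly in $(x,y)$. The latter is also bounded.

*The log likelihood.* We have
$$\mathbf E_*\mathcal L(\eta)=-\sum_lN_l\,\mathrm{KL}(p_{\eta^\circ,l},p_{\eta,l})+O(N\varepsilon|\eta-\eta^\circ|).$$
The sum is at least $ct^2$, by Pinsker's inequality and (B.12). It is at most $Ct^2$, by the chi-square bound on the KL divergence and (B.11). The last term is at most $C\rho t$ in absolute value.

For the centered process, we use Dudley's inequality in the following form (Vershynin, 2018, Theorem 8.1.6). Suppose that a continuous process is indexed by a subset of a ball of radius $R$ in fixed dimension, and that its increments have sub-Gaussian norm at most $a|\eta-\eta'|$. Then, for $\lambda\ge1$, its oscillation is at most $CaR\lambda$ with probability at least $1-2e^{-\lambda^2}$.

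By Hoeffding's inequality, this applies to $\mathcal L-\mathbf E_*\mathcal L$ with $a=C\sqrt N$. Use it on each set $\{t\le2^k\}$, $k\ge0$, with $\lambda^2+k$ in place of $\lambda^2$. With probability at least $1-4e^{-\lambda^2}$, for all $\eta$,
$$|\mathcal L(\eta)-\mathbf E_*\mathcal L(\eta)|\le C(1+t)\big(\lambda+\sqrt{\log(2+t)}\big).$$
The right side is bounded by an arbitrarily small multiple of $t^2$ plus a multiple of $\lambda^2$. Therefore,
$$-C(t^2+\rho^2)\le\mathcal L(\eta)\le-ct^2+C\rho^2.\tag{B.14}$$

*The score.* Since $\int\nabla_\theta p_{\eta,l}=0$,
$$|\mathbf E_*\nabla_\theta\mathcal L(\eta)|=\Big|\sum_lN_l\int(\bar p_l-p_{\eta,l})\nabla_\theta\log p_{\eta,l}\Big|\le C\sqrt N(\rho+t).$$
Apply Dudley's inequality on all of $\mathcal E_w$, and Hoeffding's inequality at $\eta^\circ$. With probability at least $1-Ce^{-\lambda^2}$, the centered score is at most $C\sqrt N\lambda$ everywhere. On that event,
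$$|\nabla_\theta\mathcal L(\eta)|\le C\sqrt N(\rho+t)\quad\text{for all }\eta.\tag{B.15}$$

*Integration.* Let $v=\sqrt N|\zeta-\zeta^\circ|$, so that $t^2=u^2+v^2$. Put $V=\pi(v\le1)$, which is positive. Because $\mathcal Z_w$ is convex and contains $\zeta^\circ$, contraction toward $\zeta^\circ$ by a factor $1/R$ maps $\mathcal Z_w\cap\{v\le R\}$ into $\mathcal Z_w\cap\{v\le1\}$. Hence
$$\pi(v\le R)\le R^{\dim\zeta}\,V\qquad(R\ge1).\tag{B.16}$$

Let $\widetilde\Lambda(\theta)=\int e^{\mathcal L(\theta,\zeta)}\pi(d\zeta)$, which is proportional to $\Lambda(\theta)$. By (B.14) and (B.16),
$$Ve^{-C(u^2+\rho^2)}\le\widetilde\Lambda(\theta)\le Ve^{-cu^2+C\rho^2}.\tag{B.17}$$
In the same way,
$$\widetilde\Lambda(\theta)^{-1}\int_{v>R}v\,e^{\mathcal L}\,d\pi\le\exp\{C(u^2+\rho^2)-cR^2\}.$$
Take $R$ to be a large multiple of $u+\rho$. It follows that the mean of $v$ under the probability measure $e^{\mathcal L}d\pi/\widetilde\Lambda(\theta)$ is at most $C(u+\rho)$.

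Averaging (B.15) under this measure gives $|\nabla\log\Lambda(\theta)|\le C\sqrt N(u+\rho)$. Integrating along the segment from $\theta^\circ$ to $\theta$, we obtain
$$\big|\log\{\Lambda(\theta)/\Lambda(\theta^\circ)\}\big|\le C(u^2+\rho u).$$
This proves the lower bound. It also proves the upper bound when $u\le\rho$, since then $u^2\le\rho u$. When $u>\rho$, (B.17) bounds the log ratio by $-cu^2+C\rho^2\le-cu^2+C\rho u$. ∎
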